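\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{df}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\title{Graph Approximation on a Budget: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Fetaya, Shamir and Ullman that a well-connected
weighted graph is spectrally approximated by a uniform sample of a fixed number
of its edges. We give a short self-contained proof, in which walk counting and
matrix concentration theorems are replaced by Chebyshev's sum inequality and one
differential inequality. The proof recovers the theorem with its original
constant, and gives a better dependence on the spectral gap and on the
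logarithmic factor.
\end{abstract}

\section{Introduction}

Spectral methods for clustering and embedding work with the Laplacian of a
similarity graph. When each similarity has to be paid for, it is natural to
query a random set of pairs and hope that the resulting Laplacian is close to the
true one. Fetaya, Shamir and Ullman \cite[Theorem 2.1]{FSU} showed that this
works once the number of queries passes a threshold set by the minimal degree and
the spectral gap. Their argument adapts the trace method of Spielman and Teng
\cite{ST}, which encodes and counts closed walks, and appeals to negative
dependence because the queries are drawn without replacement.

The shortest route to this theorem that we know from the literature goes through
matrix concentration. One normalizes the edges as Spielman and Srivastava do
\cite{SS}, applies the matrix Chernoff bound (see \cite{notes} for an
exposition), and passes to sampling without replacement using \cite{GN}. The
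difficulty then sits inside the Chernoff bound, which rests on the
Golden--Thompson inequality \cite{AW} or on Lieb's concavity theorem
\cite{Tropp}. Mackey, Jordan, Chen, Farrell and Tropp \cite{MJCFT} avoid both.
They construct an exchangeable pair, control its conditional variance, and use a
mean value trace inequality, derived from the generalized Klein inequality, to
obtain a differential inequality for each tail.

In this note we show that none of these tools is needed. Sampling edges has two
special features. First, an edge contributes a matrix of \emph{rank one}, so the
noncommutative products that arise factor into products of numbers. Second, the
sampled and unsampled edges \emph{add up to the whole graph}. This lets us
express everything through a single generating function, with no variance to
estimate, and it turns the lower tail into an upper tail for the unsampled edges.
The only matrix theory we use is the diagonalization of a symmetric matrix.

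Our argument builds on several earlier ideas. The normalization is from
\cite{SS}, and bounding eigenvalues through the trace of an exponential is from
\cite{AW}. Differentiating this trace is the strategy of \cite{MJCFT}, the
closest earlier proof, and our way of bounding the derivative is a matrix form of
the scalar size-bias argument of \cite{GG,AB}. The term-by-term estimate behind
Lemma \ref{rankone} is the rank-one case of an inequality of Boedihardjo
\cite[Lemma 2.4]{Boed}, who proves it for all ranks from the H\"older and
Araki--Lieb--Thirring inequalities. Conditioning on the sample size is a standard
device for random graphs \cite{JLR}. What we contribute is the proof assembled
from these ideas. The bounds themselves, including the improved order of the
budget, can also be derived from \cite{Tropp} and \cite{GN}.

\section{An Approximation Guarantee for Uniform Sampling}

We keep the setting of \cite{FSU}. A graph $G=(V,W)$ on $n\geq2$ vertices is
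given by a symmetric matrix of nonnegative weights, and each of the
$N=\binom{n}{2}$ pairs of vertices counts as an edge, possibly of weight zero.
Two definitions are needed.

\begin{df}
Let $D$ be the diagonal matrix of degrees $D_{ii}=\sum_j w_{ij}$. The Laplacian
of $G$ is $L_G=D-W$, and its normalized Laplacian is
$\mathcal{L}_G=D^{-1/2}L_GD^{-1/2}$.
\end{df}

For an edge $\ell=\{i,j\}$ with $i<j$, let $b_\ell\in\R^n$ have entry $1$ at $i$,
entry $-1$ at $j$, and zeros elsewhere. Then
\begin{equation}\label{lap}
L_G=\sum_\ell w_\ell\, b_\ell b_\ell^T .
\end{equation}
Since $(x_i-x_j)^2\leq 2x_i^2+2x_j^2$, we have $0\leq x^TL_Gx\leq 2x^TDx$, so the
eigenvalues of $\mathcal{L}_G$ lie in $[0,2]$.

\begin{df}
We call $\tilde G$ an $\epsilon$-spectral approximation of $G$ when
\begin{equation}\label{approx}
(1-\epsilon)\,x^TL_{\tilde G}x\leq x^TL_Gx\leq(1+\epsilon)\,x^TL_{\tilde G}x
\qquad\text{for all }x\in\R^n .
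\end{equation}
\end{df}

Given a budget $1\leq m\leq N$, put $p=m/N$ and let $\tilde E$ be a uniformly
random set of exactly $m$ edges. The sampled graph $\tilde G$ has weight
$w_\ell/p$ on each $\ell\in\tilde E$ and weight zero on all other edges. The
second assertion below is Theorem 2.1 of \cite{FSU}.

\begin{theorem}\label{main}
Suppose $G$ has weights in $[0,1]$ and minimal degree $d=\min_iD_{ii}>0$, and
that the second smallest eigenvalue of $\mathcal{L}_G$ is $\lambda>0$. Let
$0<\epsilon\leq1$ and $0<\delta<1$. If
\begin{equation}\label{new}
m\geq\binom n2\,\frac{32\ln(n^3/\delta)}{\epsilon^2\lambda d},
\end{equation}
then $\tilde G$ fails to be an $\epsilon$-spectral approximation of $G$ with
probability less than $\delta$. In particular, this conclusion holds if
\begin{equation}\label{old}
m\geq\binom n2\,\frac1d\left(\frac{12k}{\epsilon\lambda}\right)^2,
\qquad k=\max\{\ln(3/\delta),\ln n\}.
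\end{equation}
\end{theorem}

Taking logarithms to base $2$, as in \cite{ST}, only makes \eqref{old} a stronger
assumption. The range of $\epsilon$ is left implicit in \cite{FSU}, and is
$\epsilon<1/2$ in \cite{ST}. Some restriction is necessary, since for very large
$\epsilon$ condition \eqref{old} allows $m=1$, which leaves $\tilde G$
disconnected when $n\geq3$.

\begin{proof}[Proof sketch]
The first step is to show that, as seen from a vector $v$, adding $vv^T$ to an
exponent costs no more than adding the identity.

\begin{lemma}\label{rankone}
If $A$ is positive semidefinite, $\|v\|\leq1$ and $\theta\geq0$, then
\[
v^Te^{\theta(A+vv^T)}v\leq e^{\theta}\,v^Te^{\theta A}v .
\]
\end{lemma}

This compares a sample that contains a given edge with the same sample without
it. Summing over the edges gives a differential inequality, which integrates to
the moment generating function of a binomial variable.

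\begin{lemma}\label{binomial}
Let $v_1,\dots,v_N\in\R^r$ satisfy $\|v_\ell\|\leq1$ and
$\sum_\ell v_\ell v_\ell^T=KI$ for some real $K>0$. Let $S$ contain each index
independently with probability $p\in(0,1)$, and write
$Y_S=\sum_{\ell\in S}v_\ell v_\ell^T$. Then for every $\theta\in\R$,
\[
\E\tr e^{\theta Y_S}\leq r\,(1-p+pe^\theta)^K .
\]
\end{lemma}

After a change of coordinates the edges of $G$ form such a system, with
$K=\lambda d/2$. Markov's inequality then places all eigenvalues of $Y_S$ near
$pK$, and conditioning on $|S|=m$ multiplies the failure probability by at most
$N+1$. Complete proofs of both lemmas and of the theorem are in the supplementary
material below.
\end{proof}

In asymptotic terms, when $d=\Omega(n^\alpha)$ a budget of
$\mathcal{O}\big(n^{2-\alpha}\ln(n/\delta)/(\epsilon^2\lambda)\big)$ queries is
enough, which saves a factor of order $\ln(n/\delta)/\lambda$ over \eqref{old}.
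For expanders there is little left to gain. With binary weights and $\epsilon<1$,
uniform sampling needs at least $N(1-\delta)/d$ queries
\cite[Theorem 2.2]{FSU}, so for fixed $\epsilon$, $\delta$ and $\lambda$ the
budget \eqref{new} is optimal up to a factor $\mathcal{O}(\ln n)$. Lemma
\ref{binomial} itself is an equality when the vectors are $K$ copies of an
orthonormal basis.

\clearpage
\appendix
\centerline{\textbf{\Large Supplementary Material}}

\section{Proof of Lemma \ref{rankone}}

Put $a_j=v^TA^jv$ for $j\geq0$. Diagonalizing $A$ gives
$a_j=\sum_sc_s\alpha_s^j$ with $c_s,\alpha_s\geq0$ (and $0^0=1$). Hence
\[
a_0a_{i+j}-a_ia_j
=\frac12\sum_{s,t}c_sc_t(\alpha_s^i-\alpha_t^i)(\alpha_s^j-\alpha_t^j)\geq0,
\]
which is Chebyshev's sum inequality. As $a_0=\|v\|^2\leq1$, it follows that
$a_ia_j\leq a_{i+j}$.

Now multiply out $v^T(A+vv^T)^qv$. A term in which $A$ is chosen $j$ times has
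the form $(v^TA^{j_0}v)\cdots(v^TA^{j_h}v)=a_{j_0}\cdots a_{j_h}$, with $h=q-j$
and $j_0+\dots+j_h=j$, so it is at most $a_j$. Therefore
\[
v^T(A+vv^T)^qv\leq\sum_{j=0}^q\binom qj a_j=v^T(A+I)^qv .
\]
Multiplying by $\theta^q/q!$ and summing over $q\geq0$ proves the lemma.\qed

\section{Proof of Lemma \ref{binomial}}

Let $F(\theta)=\E\tr e^{\theta Y_S}$. The matrix $A_\ell=Y_{S\setminus\{\ell\}}$
is positive semidefinite and independent of whether $\ell\in S$. Since $Y_S$ is
the sum of $v_\ell v_\ell^T$ over $\ell\in S$, and $KI-Y_S$ is the sum over
$\ell\notin S$, we have
\begin{align*}
F'(\theta)&=\E\tr\big(Y_S\,e^{\theta Y_S}\big)
 =p\sum_\ell\E\big[v_\ell^Te^{\theta(A_\ell+v_\ell v_\ell^T)}v_\ell\big],\\
KF(\theta)-F'(\theta)&=\E\tr\big((KI-Y_S)\,e^{\theta Y_S}\big)
 =(1-p)\sum_\ell\E\big[v_\ell^Te^{\theta A_\ell}v_\ell\big].
\end{align*}
For $\theta\geq0$, Lemma \ref{rankone} compares the two sums term by term and
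gives $(1-p)F'\leq pe^\theta(KF-F')$, that is,
\[
\frac{F'(\theta)}{F(\theta)}\leq K\,\frac{pe^\theta}{1-p+pe^\theta}.
\]
Integrating from $0$, where $F(0)=r$, proves the lemma for $\theta\geq0$.

For $\theta<0$, apply this case with $-\theta$ to the complement $S^c$, which
contains each index independently with probability $1-p$. As $Y_S=KI-Y_{S^c}$,
\[
F(\theta)=e^{\theta K}\,\E\tr e^{-\theta Y_{S^c}}
\leq r\,e^{\theta K}\big(p+(1-p)e^{-\theta}\big)^K=r\,(1-p+pe^\theta)^K,
\]
as required.\qed

\section{Proof of Theorem \ref{main}}

Assume \eqref{new}. If $m=N$ then $L_{\tilde G}=L_G$, so we may take $0<p<1$.
Write $L=L_G$, $K=\lambda d/2$ and $\mu=pK$. In this notation \eqref{new} reads
$e^{-\epsilon^2\mu/16}\leq\delta/n^3$.

\paragraph{Change of coordinates.}
Both Laplacians are symmetric and annihilate the all-ones vector $\one$, so we
work on the $(n-1)$-dimensional space $H=\one^\perp$, which contains every
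$b_\ell$. Given $x\in H$, choose $c$ so that $z=x-c\one$ satisfies $\one^TDz=0$.
Then $D^{1/2}z$ is orthogonal to the null vector $D^{1/2}\one$ of
$\mathcal{L}_G$, and we get the familiar bound (also noted in \cite{FSU})
\[
x^TLx=z^TLz\geq\lambda\,z^TDz\geq\lambda d\,\|z\|^2\geq\lambda d\,\|x\|^2 .
\]
So $L$ is positive definite on $H$, and we can define
$v_\ell=\sqrt{Kw_\ell}\,L^{-1/2}b_\ell\in H$. These vectors satisfy
$\|v_\ell\|^2\leq K\|b_\ell\|^2/(\lambda d)=1$, and by \eqref{lap},
\begin{equation}\label{coords}
\sum_\ell v_\ell v_\ell^T=KI,
\qquad
Y_{\tilde E}=\mu\,L^{-1/2}L_{\tilde G}L^{-1/2}.
\end{equation}
Call a set $S$ of edges \emph{bad} if $Y_S$ has an eigenvalue $y$ with
$|y-\mu|>\epsilon\mu/2$. If $\tilde E$ is not bad, then by \eqref{coords},
\[
(1-\epsilon/2)\,x^TLx\leq x^TL_{\tilde G}x\leq(1+\epsilon/2)\,x^TLx
\qquad\text{for all }x .
\]
This implies \eqref{approx}, because
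$(1-\epsilon)(1+\epsilon/2)\leq1\leq(1+\epsilon)(1-\epsilon/2)$ for
$0<\epsilon\leq1$.

\paragraph{Independent sampling.}
Let $S$ contain each edge independently with probability $p$. For
$|\theta|\leq1$ we have
$1-p+pe^\theta\leq1+p(\theta+\theta^2)\leq e^{p(\theta+\theta^2)}$, so Lemma
\ref{binomial} gives
\[
\E\tr e^{\theta(Y_S-\mu I)}\leq(n-1)\,e^{\mu\theta^2}.
\]
If $S$ is bad, the trace on the left exceeds $e^{\epsilon^2\mu/8}$ for
$\theta=\epsilon/4$ or for $\theta=-\epsilon/4$. By Markov's inequality,
\[
P(S\text{ is bad})\leq2(n-1)\,e^{-\epsilon^2\mu/16}\leq2(n-1)\,\delta/n^3 .
\]

\paragraph{Fixing the budget.}
The ratio $P(|S|=j+1)/P(|S|=j)=\frac{(N-j)m}{(j+1)(N-m)}$ exceeds $1$ exactly
when $j<m$. Thus $m$ is the most likely of the $N+1$ values of $|S|$, and
$P(|S|=m)\geq1/(N+1)$. Conditioned on $|S|=m$, the set $S$ is distributed as
$\tilde E$. Since $2(N+1)=n^2-n+2\leq n^2$,
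\[
P(\tilde E\text{ is bad})\leq(N+1)\,P(S\text{ is bad})
\leq\frac{n-1}{n}\,\delta<\delta .
\]
This proves the first assertion.

\paragraph{The original constant.}
Finally, assume \eqref{old} instead. Using $p\leq1$, $\epsilon\lambda\leq2$ and
$k\geq1$, we get $n\geq d\geq36$, so $k\geq\ln36>2\geq\lambda$. Also
$\ln(n^3/\delta)\leq4k$. Hence
\[
\epsilon^2\lambda\,pd\geq\frac{144k^2}{\lambda}\geq144k\geq32\ln(n^3/\delta),
\]
which is \eqref{new}.\qed

\end{document}
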